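\documentclass[10pt,final,letterpaper,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\xbf}{\mathbf{x}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Emc}{\mathcal{E}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\Pmc}{\mathcal{P}}
\newcommand{\Pbb}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Ellipsoid Bounds on an Aloha-like Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The arrival rates that $n$ slotted Aloha users can sustain under worst-case service form a set whose definition involves a search over all contention probability (control) vectors. Xie and Weber conjectured that two explicit families of ellipsoids give inner and outer bounds on this set, and Xie, Walsh and Weber later proved this. We give a short, self-contained proof of both bounds, with the ellipsoids taken open, for every $n \geq 2$ and every center $(c,\ldots,c)$ with $c > 1/n$. No optimization over controls is needed. The outer bound comes from a product identity for the probabilities of idle slots, successes and two-user collisions. The inner bound comes from an explicit control, checked by expanding one product.
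\end{abstract}

\section{Introduction}
\label{sec:1}

This paper concerns explicit bounds on the rates achievable by $n \geq 2$ users who share a collision channel under slotted Aloha. Suppose every queue is backlogged and user $i \in [n] \equiv \{1,\ldots,n\}$ contends with probability $p_i$, independently of the others. Then user $i$ is served at the \emph{worst-case service rate}
\begin{equation}
\mu_i(\pbf) \equiv p_i \prod_{j \neq i} (1-p_j).
\end{equation}
The arrival rate vectors that some control $\pbf$ can match form the set
\begin{equation}
\label{eq:Lambda}
\boxed{\Lambda \equiv \left\{ \xbf \geq \zero : \exists \pbf \in [0,1]^n : x_i \leq \mu_i(\pbf), ~ i \in [n] \right\}.}
\end{equation}
Up to boundary points, $\Lambda$ is an inner bound on the Aloha stability region. Tsybakov and Mikhailov \cite{TsyMik1979} proved that the two sets agree for $n=2$, and Anantharam \cite{Ana1991} proved it for all $n$ under a particular correlated arrival model. Massey and Mathys \cite{MasMat1985} obtained $\Lambda$ as a capacity region, that of the collision channel without feedback, and Post \cite{Pos1985} proved that the non-negative vectors outside $\Lambda$ form a convex set.

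Because of the quantifier in \eqref{eq:Lambda}, one would like bounds that involve $\xbf$ alone. The primary result of Xie and Weber \cite{XieWeb2010} is a pair of ellipsoids $\Emc_I,\Emc_O$, centered at $c\one$ for an arbitrary $c > 1/n$, together with the assertion
\begin{equation}
\label{eq:goal}
\Smc \setminus \Emc_I \subseteq \Lambda \subseteq \Smc \setminus \Emc_O,
\end{equation}
where $\Smc \equiv \{\xbf \geq \zero : \sum_i x_i \leq 1\}$. This appears as Conjecture 2 in \cite{XieWeb2010}. It became a theorem in the journal version by Xie, Walsh and Weber \cite[Props.~18 and 19]{XieWal2017}, whose convention of open ellipsoids we follow.

The established approach to such inequalities is to extremize a quadratic function of the service rates over $\pbf$. Candidate extremizers are sorted by their number of distinct non-zero components, the Karush-Kuhn-Tucker (KKT) conditions are used to limit that number, and the surviving families are then analyzed. This plan is outlined in \cite[\S III]{XieWeb2010}. It is also used in \cite{XieWeb2016} to solve the finer problem of minimizing $\|\xbf\|$ over $\Lambda$ at a given total rate. As far as we are aware, the proofs in \cite{XieWal2017} are of this type and are the only earlier proofs of \eqref{eq:goal}.

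Our approach is to describe $\xbf$ by two numbers, its total rate $s$ and a normalized square root $w$ of $\sum_{i<j} x_i x_j$. In \S\ref{sec:2} we give a necessary condition and a sufficient condition for $\xbf \in \Lambda$, both \emph{linear} in $(s,w)$. In \S\ref{sec:3} we write the ellipsoids in the same two variables, and each inclusion in \eqref{eq:goal} follows in a few lines. The argument starts from \eqref{eq:Lambda}. It needs no KKT conditions, no parameterization of the boundary of $\Lambda$, and no convexity of its complement.

Two ingredients are borrowed, and both are proved here. One is the family of controls $p_i = \delta x_i/(1+\delta x_i)$, which underlies the polynomial root test of \cite[\S II]{XieWal2017}. The other is a case of Maclaurin's classical inequality \cite[Thm.~52]{HarLit1952}. That the ellipsoids depend on $\xbf$ only through its sum and its norm is implicit in \cite[Lemma~2]{XieWeb2010}.

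In \S\ref{sec:4} we record a by-product, a closed-form control for every rate vector in the inner bound. We conclude in \S\ref{sec:5}.

\section{Preliminary bounds on $\Lambda$}
\label{sec:2}

For $\xbf \geq \zero$ define
\begin{equation}
s \equiv \sum_{i=1}^n x_i, \qquad
w \equiv \bigg( \frac{2n}{n-1} \sum_{i<j} x_i x_j \bigg)^{1/2}.
\end{equation}
Since $\|\xbf\|^2 = s^2 - \frac{n-1}{n} w^2$, the squared distance from $\xbf$ to the all-rates-equal ray is
\begin{equation}
\label{eq:dist}
\left\| \xbf - \frac{s}{n} \one \right\|^2 = \|\xbf\|^2 - \frac{s^2}{n} = \frac{n-1}{n} \left( s^2 - w^2 \right).
\end{equation}
In particular $0 \leq w \leq s$. Note also that $w = 0$ iff $\xbf$ is a multiple of a coordinate vector $\ebf_i$. We begin with the necessary condition.

\begin{proposition}
\label{pro:out}
If $\xbf \in \Lambda$ then $s + w \leq 1$.
\end{proposition}

\begin{IEEEproof}
Both $s$ and $w$ are non-decreasing in each $x_i$, so we may assume $x_i = \mu_i(\pbf)$ for all $i$. Let $T \subseteq [n]$ be the random set of users who contend under $\pbf$, so that $x_i = \Pbb(T = \{i\})$. For $i \neq j$,
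\begin{equation}
x_i x_j = \Pbb(T = \emptyset) \, \Pbb(T = \{i,j\}),
\end{equation}
because each side equals
\begin{equation*}
p_i p_j (1-p_i)(1-p_j) \prod_{k \neq i,j} (1-p_k)^2.
\end{equation*}
Writing $P_k \equiv \Pbb(|T| = k)$, we get $s = P_1$ and $\sum_{i<j} x_i x_j = P_0 P_2$. Since $2n/(n-1) \leq 4$,
\begin{equation*}
s + w \leq P_1 + 2\sqrt{P_0 P_2} \leq P_0 + P_1 + P_2 \leq 1,
\end{equation*}
as required.
\end{IEEEproof}

For the sufficient condition, let $M_k$ be the average of the $\binom{n}{k}$ products $x_{i_1} \cdots x_{i_k}$ with $i_1 < \cdots < i_k$. Thus $M_0 = 1$, $M_1 = s/n$ and $M_2 = (w/n)^2$. The following lemma is the case of Maclaurin's inequality that we need. We include the classical argument by differentiation.

\begin{lemma}
\label{lem:mac}
If $\xbf \geq \zero$ and $2 \leq k \leq n$ then $M_k \leq M_2^{k/2}$.
\end{lemma}

\begin{IEEEproof}
Fix $k$ and use induction on $n \geq k$. If $n = k$ then $M_2$ and $M_k^{2/k}$ are the arithmetic and geometric means of the products $x_i x_j$, $i<j$, and the AM-GM inequality applies. If $n > k$, let $F(z) \equiv \prod_i (z+x_i) = \sum_{j=0}^n \binom{n}{j} M_j z^{n-j}$. By Rolle's theorem, counting multiplicities, the polynomial
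\begin{equation*}
\frac{F'(z)}{n} = \sum_{j=0}^{n-1} \binom{n-1}{j} M_j z^{n-1-j}
\end{equation*}
factors as $\prod_{i=1}^{n-1} (z+y_i)$ with all $y_i \geq 0$. The $n-1$ numbers $y_i$ therefore have the same $M_2$ and $M_k$ as $\xbf$, and the induction hypothesis applies to them.
\end{IEEEproof}

Let $\theta \equiv (1-1/n)^{n-1}$ be the total service rate under the uniform control $\one/n$. Bernoulli's inequality gives $1/\theta = (1+\frac{1}{n-1})^{n-1} \geq 2$, so $0 < \theta \leq 1/2$.

\begin{proposition}
\label{pro:in}
If $\xbf \geq \zero$ satisfies
\begin{equation}
\label{eq:suff}
s + \frac{1-\theta}{\theta} \, w \leq 1,
\end{equation}
then $\xbf \in \Lambda$.
\end{proposition}

\begin{IEEEproof}
If $w = 0$ then $\xbf = s \ebf_i$ for some $i$, with $s \leq 1$, and we take $\pbf = \ebf_i$. Otherwise set
\begin{equation}
\label{eq:control}
\delta \equiv \frac{n}{(n-1)w}, \qquad p_i \equiv \frac{\delta x_i}{1+\delta x_i}, \quad i \in [n].
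\end{equation}
Then $\mu_i(\pbf) = \delta x_i / \prod_{j=1}^n (1+\delta x_j)$, so it suffices to show that this product is at most $\delta$. Compare its expansion $\sum_k \binom{n}{k} \delta^k M_k$ with the binomial expansion of $(1+\delta w/n)^n$. The terms with $k=0$ agree, and those with $k=1$ are $\delta s$ and $\delta w$. For $k \geq 2$, Lemma~\ref{lem:mac} gives $M_k \leq (w/n)^k$. Since
\begin{equation*}
\left( 1 + \frac{\delta w}{n} \right)^n = \left( \frac{n}{n-1} \right)^n = \frac{\delta w}{\theta},
\end{equation*}
we obtain
\begin{equation*}
\prod_{j=1}^n (1+\delta x_j) \leq \delta (s-w) + \frac{\delta w}{\theta} \leq \delta,
\end{equation*}
where the last step is \eqref{eq:suff}.
\end{IEEEproof}

For $n=2$ we have $\theta = 1/2$, and both conditions reduce to the description $\sqrt{x_1} + \sqrt{x_2} \leq 1$ known from \cite{TsyMik1979}.

\section{Ellipsoid bounds on $\Lambda$}
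\label{sec:3}

Fix $c > 1/n$ and put $N \equiv nc > 1$. The ellipsoids of \cite{XieWeb2010} have center $c\one$, semi-axis $a_1$ in the direction $\one$, and semi-axis $a_2$ in every direction orthogonal to $\one$. The component of $\xbf - c\one$ along $\one/\sqrt{n}$ is $(s-N)/\sqrt{n}$, so such an ellipsoid is $\Emc = \{\xbf : Q(\xbf) < 1\}$ with
\begin{equation}
\label{eq:Q}
Q(\xbf) \equiv \frac{(N-s)^2}{n a_1^2} + \frac{\|\xbf - (s/n)\one\|^2}{a_2^2}.
\end{equation}
The semi-axes chosen in \cite{XieWeb2010} are
\begin{equation}
\label{eq:axes}
\begin{array}{lll}
\Emc_I: & a_1^2 = n \left( c - \frac{\theta}{n} \right)^2, & a_2^2 = \frac{(n-1) a_1^2}{n a_1^2 - (N-1)^2}, \\[6pt]
\Emc_O: & a_1^2 = (N-1) c, & a_2^2 = (n-1) c.
\end{array}
\end{equation}
Set $\Lambda_I \equiv \Smc \setminus \Emc_I$ and $\Lambda_O \equiv \Smc \setminus \Emc_O$.

\begin{theorem}
\label{thm:main}
For every $n \geq 2$ and $c > 1/n$, the open ellipsoids given by \eqref{eq:axes} satisfy $\Lambda_I \subseteq \Lambda \subseteq \Lambda_O$. Moreover, $\Lambda$ meets the boundary of $\Emc_O$ exactly at $\ebf_1,\ldots,\ebf_n$.
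\end{theorem}

\begin{IEEEproof}
Let $D \equiv n a_1^2 - (N-1)^2$. Its values for the two ellipsoids are
\begin{equation*}
D_I = (1-\theta)(2N-1-\theta), \qquad D_O = N-1.
\end{equation*}
Both are positive, and in both cases $a_2^2 = (n-1) a_1^2 / D$. By \eqref{eq:dist} and \eqref{eq:Q}, $n a_1^2 Q(\xbf) = (N-s)^2 + D(s^2-w^2)$ for $\xbf \geq \zero$. Subtracting $n a_1^2 = (N-1)^2 + D$, we see that $Q(\xbf) - 1$ has the same sign as
\begin{equation}
\label{eq:G}
G \equiv (1-s)(2N-1-s) - D \left( 1 - s^2 + w^2 \right).
\end{equation}

$i)$ \emph{Outer bound.} Let $\xbf \in \Lambda$. Proposition~\ref{pro:out} gives $0 \leq w \leq 1-s$, and in particular $\xbf \in \Smc$. With $D = D_O$, \eqref{eq:G} becomes
\begin{equation*}
G = N(1-s)^2 - (N-1) w^2 \geq (1-s)^2 \geq 0.
\end{equation*}
Hence $\xbf \in \Lambda_O$. Further, $G = 0$ iff $s = 1$ and $w = 0$, that is, iff $\xbf$ is one of the $\ebf_i$.

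$ii)$ \emph{Inner bound.} By Proposition~\ref{pro:in} it suffices to show that any $\xbf \in \Smc$ violating \eqref{eq:suff} lies in $\Emc_I$. Put $t \equiv (1-s)/(1-\theta) \geq 0$, so that $s = 1 - t + \theta t$. The violation says $w > \theta t$. Since $s \geq w$, this forces $t < 1$, or equivalently $s > \theta$. Using $\theta \leq 1/2$,
\begin{equation*}
s^2 - w^2 < s^2 - \theta^2 t^2 = (1-t)(1-t+2\theta t) \leq 1-t.
\end{equation*}
Thus $1 - s^2 + w^2 > t$. As $D_I t = (1-s)(2N-1-\theta)$, \eqref{eq:G} with $D = D_I$ gives
\begin{equation*}
G < (1-s)(\theta - s) \leq 0,
\end{equation*}
and so $\xbf \in \Emc_I$.
\end{IEEEproof}

The ellipsoids in \cite{XieWeb2010} are written with $Q(\xbf) \leq 1$. Theorem~\ref{thm:main} settles that version as well. The inner inclusion holds because $\Lambda_I$ only shrinks. The outer inclusion holds except at the $n$ points $\ebf_i \in \Lambda$, through which the boundary of $\Emc_O$ is designed to pass.

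Taking $c = 1$ makes $\Emc_O$ the ball of radius $\sqrt{n-1}$ about $\one$, which gives Conjecture 1 of \cite{XieWeb2010}.

\begin{corollary}
For $n \geq 2$, every $\xbf \in \Lambda$ satisfies $\|\xbf - \one\| \geq \sqrt{n-1}$.
\end{corollary}

\section{Stabilizing controls for rates in $\Lambda_I$}
\label{sec:4}

Following \cite{XieWeb2010}, let $\Pmc(\xbf)$ be the set of $\pbf \in [0,1]^n$ with $\mu_i(\pbf) \geq x_i$ for all $i$. These are the stabilizing controls for $\xbf$ in the worst-case sense. The construction of such a control in \cite[\S II]{XieWal2017} applies throughout $\Lambda$ and uses a root of a polynomial of degree up to $n$. On $\Lambda_I$ a square root is enough.

\begin{corollary}
Let $n \geq 2$, $c > 1/n$ and $\xbf \in \Lambda_I$. If $w > 0$ then $\Pmc(\xbf)$ contains the control
\begin{equation}
\label{eq:explicit}
p_i = \frac{n x_i}{n x_i + (n-1) w}, \quad i \in [n].
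\end{equation}
If $w = 0$ then $\xbf = s\ebf_i$ for some $i$, and $\ebf_i \in \Pmc(\xbf)$.
\end{corollary}

\begin{IEEEproof}
Part $ii)$ of the proof of Theorem~\ref{thm:main} shows that $\xbf$ satisfies \eqref{eq:suff}. The stated controls are those in the proof of Proposition~\ref{pro:in}, since \eqref{eq:explicit} is \eqref{eq:control} with $\delta$ substituted.
\end{IEEEproof}

The control \eqref{eq:explicit} does not depend on $c$, and it takes $O(n)$ operations to compute because $w^2 = \frac{n}{n-1}(s^2 - \|\xbf\|^2)$.

Xie and Weber \cite{XieWeb2010} also show that $\Pmc(\xbf)$ is convex. For completeness we note a condensed form of their log-convexity argument. If $\pbf,\pbf' \in \Pmc(\xbf)$ and $0 < \lambda < 1$, the weighted AM-GM inequality applied to each factor of $\mu_i$ gives
\begin{equation*}
\mu_i(\lambda \pbf + (1-\lambda) \pbf') \geq \mu_i(\pbf)^{\lambda} \mu_i(\pbf')^{1-\lambda} \geq x_i.
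\end{equation*}

\section{Conclusion}
\label{sec:5}

We have derived the ellipsoid bounds on $\Lambda$, for all $n \geq 2$ and $c > 1/n$, from two conditions that do not involve $c$: the inequality $s + w \leq 1$ is necessary for membership in $\Lambda$, and $s + (1/\theta - 1) w \leq 1$ is sufficient. The proof shows that these conditions are at least as tight as the corresponding ellipsoid bounds for every $c$, and they are as easy to evaluate. Like the ellipsoid outer bound, the necessary condition is a statement about $\Lambda$. We make no claim that it bounds the Aloha stability region itself when $n > 2$.

\end{document}
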